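# Trial Today's Model, Validate Tomorrow's: The Exact Cost of Evaluating Future ML Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial of a decision-support model is run before its updates exist, and those updates are usually meant to be more accurate than anything in the trial. Because users adjust their reliance to the accuracy they experience, existing methods give only bounds on the effect of such updates. We show that one trial, built from the current model alone, can estimate these effects precisely. By abstaining on uncertain cases, a weak model gives its user the same track record as a stronger one. We let users respond arbitrarily to their record of $L$ outputs, with no monotonicity or smoothness. Validating every update with accuracy in $[m_0,m_1]$ then costs asymptotically

$$\sqrt{\frac{L}{4\pi}}\int_{m_0}^{m_1}\frac{dm}{c(m)\sqrt{m(1-m)}}$$

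times as many patients as trialing one known model, where $c$ is the accuracy–coverage curve of the current model. A non-adaptive design attains this cost, and no adaptive design improves it. The result extends to multidimensional performance. We also find the order of the cost of reaching a perfect model, and the exact exponential cost of updates whose record the current model cannot imitate.

## 1 Introduction

Machine learning (ML) decision-support tools act on patients through the people who use them. The same alert may be followed or ignored, depending on how the tool has performed so far. A model update therefore changes both the outputs and the users' response to them, so evidence from a randomized controlled trial (RCT) does not automatically carry over.

Chen and Oberst (2025) asked whether one RCT can nevertheless validate later updates. Assuming that outcomes are monotone in model performance, they derived tight bounds on the value of an untrialed model. When an update outperforms every trialed arm, their upper bound assigns the largest possible outcome to each of its non-neutral outputs. The refinement of Zhang et al. (2026) does the same for its correct non-neutral outputs. The obstacle seems fundamental: an experimenter cannot trial a better model than the best one available.

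We show how to get around it. Users learn about a model from the outputs that they see. A model that is 75% accurate overall may be 95% accurate on its most confident cases. If it speaks only on those cases, its record of successes and failures has the same law as that of a 95% accurate model. A small share of its outputs can be spent on exploration, to see how a user with that record responds to any output on any patient. Varying the confidence threshold across users then covers all updates in a range of accuracies at once.

We determine what this strategy costs and prove that it is optimal. Our contributions are as follows:

- We find the minimax error of one trial for all future updates, including its asymptotic constant (Theorem 3.1). The lower bound covers every adaptive trial and every estimator. The cost does not depend on the dimension of the covariates or the complexity of the updates.
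- We give an unbiased estimator with no fitted nuisance functions (Proposition 3.2) and a falsification test for our causal assumption (Proposition 3.1).
- We determine, up to constant factors, the cost of covering all accuracies up to 100% (Theorem 3.2). It has a phase transition governed by the tail of the current model's confidence.
- We show that the cost is exponential beyond the reach of abstention, and find the exponent (Theorem 3.3).

**Related literature:** The closest works are Chen and Oberst (2025) and Zhang et al. (2026), which analyze a given trial with static trust. We take from the former the ideas of a performance-mediated effect and a neutral action. Wang and Baiocchi (2026) design minimax trials for users who adapt under repeated exposure, but evaluate only the trialed algorithm. Douglas et al. (2026) design logging policies for unknown targets, without this dependence on a user's record. Hu and Wager (2023) show that hidden carryover makes off-policy evaluation hard under a given logging policy.

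Trading coverage for accuracy is classical (Chow, 1970; El-Yaniv and Wiener, 2010), and Chen and Oberst note that a higher alert threshold can raise precision. Laboratory studies manipulate experienced accuracy using tasks whose answers are already known (Yin et al., 2019). Our trial does not know a patient's label when it chooses the output.

Several of our tools are known. We use two-stage randomization (Hudgens and Halloran, 2008), mixture importance weights (Veach and Guibas, 1995), a van Trees argument (Gill and Levit, 1995), and reverse information projection (Grünwald et al., 2024). The role of Jeffreys' prior comes from universal coding (Clarke and Barron, 1994), and our factor $(L/4\pi)^{d/2}$ appears in the order-two minimax Rényi redundancy of Yagli et al. (2018). To our knowledge, the design, its patient cost, and the matching lower bounds are new.

## 2 Model and Problem Setup

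**Notation:** A patient has covariates $X$, a true label $O$, and an outcome $Y\in[0,1]$. The label is unaffected by the model and is recorded afterwards. Outputs lie in a finite set $\mathcal A$ containing a neutral action $a_0$, which we call abstention. A *model* $\pi_e(a\mid x)$ is any deterministic or randomized map from covariates to outputs. The unsubscripted $\pi$ is the usual constant.

A known *scorecard* assigns each non-neutral output a score $S=\sigma(X,O,A)\in\{1,\dots,k\}$. A user's *record* $H$ is the ordered list of scores of the outputs shown to that user so far. We discard scores that have probability zero under uniformly random outputs.

**Example 1 (Accuracy).** The non-neutral outputs are the possible labels, of which there are at least two. The score records whether $A=O$.

**Example 2 (Sensitivity and Specificity).** Labels are binary and the score is the pair $(A,O)$, so users distinguish false alarms from missed cases. Adding a subgroup to the score allows subgroup-specific trust.

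**Assumption 2.1 (Data Generating Process).** Users have i.i.d. unobserved traits $U$. Patients are i.i.d. copies of $(X,O,\epsilon_Y)$, independent of the users. Here $U$ and $\epsilon_Y$ are uniform on $[0,1]$, and $\epsilon_Y$ is independent of $(X,O)$. When a user with record $H$ is shown output $A$, the outcome is

$$Y=f(A,X,O,H,U,\epsilon_Y),$$

where $f$ is an arbitrary measurable function into $[0,1]$.

Users may be Bayesian, forgetful, swayed by first impressions, or dangerously over-reliant. Outcomes within a user may be strongly dependent. The restriction is that past outputs matter only through their scores. In particular, abstention leaves the record unchanged, although outcomes under abstention may depend on the record.

If $f$ depends on $H$ only through its empirical accuracy, and does so continuously, then long records recover the model of Chen and Oberst.

## 3 Identification and Bounds

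**Goal:** The *coverage* of a model is $r(\pi_e)=P(A\ne a_0)$, which we take to be positive. Its *profile* $\theta(\pi_e)$ is the law of $S$ given $A\neq a_0$. As in Chen and Oberst, this performance measure is treated as known once the model exists. For a record $h$, write $\theta(h)=\prod_i\theta_{h_i}$.

Under deployment of $\pi_e$, the mean outcome for a user who has seen $j$ outputs is

$$v_j(\pi_e)=\mathbb E\,f(A,X,O,H,U,\epsilon_Y),\qquad A\sim\pi_e(\cdot\mid X),\quad H\sim\theta(\pi_e)^{\otimes j},$$

with $H$ independent of the other variables. Our target is the value after a learning period of $L$ outputs, averaged over a window of $\ell\le L$ outputs:

$$V(\pi_e)=\frac1\ell\sum_{j=L}^{L+\ell-1}v_j(\pi_e).$$

Subtracting the mean outcome of an ordinary control arm gives the effect of deployment.

**What can a trial do?** Let $Z=z(X)$ be what the current model computes, such as a risk score. At each step, a trial picks a new or existing user, and that user receives a fresh patient. The trial chooses the output using this patient's $Z$, all earlier observations $(X,O,A,Y)$, and randomization. It may drop users or stop at any time. Its *size* is its expected number of patients, maximized over $f$. Future updates may use all of $X$, which the trial cannot do.

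For a set $\Theta$ of profiles, define

$$R(N)=\inf_{\text{trials of size}\le N}\ \inf_{\hat V}\ \sup_{f}\ \sup_{\pi_e:\,\theta(\pi_e)\in\Theta}\mathbb E\big(\hat V(\pi_e)-V(\pi_e)\big)^2 .$$

Let $N(\varepsilon)$ be the infimum of the sizes of trials that achieve worst-case mean squared error at most $\varepsilon^2$.

Throughout, the law of $(X,O)$ is fixed and each profile in $\Theta$ belongs to some model. Our lower bounds hold even if this law is known. Our designs use only the law of $Z$ and the law $\nu(z,a)$ of the score of output $a$ given $Z=z$.

**Definition 3.1 (Reachable Profiles).** A *rule* is a model $p(a\mid z)$ that uses only $Z$. The *coverage curve* and the *reachable set* are

$$c(\theta)=\sup\{r(p):p\text{ is a rule with }\theta(p)=\theta\},\qquad \mathcal C=\{\theta:c(\theta)>0\},$$

where the supremum of the empty set is zero.

The set $\mathcal C$ is convex. Its closure is the closed convex hull of the essential ranges of $\nu(Z,a)$, $a\neq a_0$ (Appendix A.1).

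**Example 1 (continued).** A profile is an accuracy $m$. Let $\eta=\max_aP(O=a\mid Z)$ be the current model's confidence. Without abstention, the best accuracy is $\mathbb E\eta$. The reachable set extends to $\operatorname{ess\,sup}\eta$, and $c$ is the usual accuracy–coverage curve.

**Example 2 (continued).** If the essential range of $P(O=1\mid Z)$ approaches both 0 and 1, every confusion matrix with positive entries is reachable. This can hold however close the current model's AUC is to $1/2$.

Many different rules share a profile, which makes Assumption 2.1 testable.

**Proposition 3.1 (Falsification of Assumption 2.1).** *Let $p$ and $p'$ be rules with the same profile. Run users on one of them until their records have length $j$, and show output $a$ for the next patient. If that patient's mean outcome differs between $p$ and $p'$, then Assumption 2.1 is false.*

Randomly suppressing half of the outputs of $p$ tests whether abstention affects users. Reaching the same profile from a different band of confidence tests whether users notice which cases are selected.

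We now state the main result. Let $\mathcal E$ be an affine subspace of the affine hull of $\mathcal C$, of dimension $d\ge1$. Let $J$ be the volume measure on $\mathcal E$ for the Fisher metric $|x|_\theta^2=\sum_s x_s^2/\theta_s$. In Example 1, $d=1$ and $J(dm)=dm/\sqrt{m(1-m)}$. In Example 2, updates that never abstain lie in a subspace with $d=2$.

**Theorem 3.1 (Cost of Trialing Once).** *Let $\Theta\subset\mathcal E$ be a compact subset of the relative interior of $\mathcal C$, with $J(\Theta)>0$. Suppose that $\ell\to\infty$, $\ell/L\to0$, and $N/L^{1+d/2}\to\infty$. Under Assumption 2.1,*

$$R(N)=(1+o(1))\,\frac{L}{4N}\left(\frac{L}{4\pi}\right)^{d/2}\int_\Theta\frac{J(d\theta)}{c(\theta)}.\tag{1}$$

*Non-adaptive trials with unbiased estimators attain this error.*

A dedicated trial of one known model that never abstains has about $N/L$ users, so its sample mean has worst-case variance about $L/(4N)$. The remaining factor in (1) is the price of covering all updates in advance. Up to a constant, $L^{d/2}J(\Theta)$ counts the performance levels that a user can distinguish after $L$ outputs. Each level is charged $1/c(\theta)$, the number of patients needed to produce one output at that level.

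**Which trial and estimator attain the bound?** Draw each user's profile $\mu$ from a distribution $w$. Run a rule $p_\mu$ with that profile until the user has seen $L+\ell$ outputs. For (1), $w$ is Jeffreys' prior, proportional to $J$, on a small neighborhood of $\Theta$. The rule $p_\mu$ has nearly maximal coverage and gives every output probability at least $\delta>0$. In Example 1, a confidence threshold mixed with a little uniform exploration suffices.

Let $H_j$ be a user's first $j$ scores, and let $\mathcal B_j$ be the set of patients that the user sees while holding record $H_j$. Given an update with profile $\theta$, define

$$W_j=\frac{\theta(H_j)}{\int\mu'(H_j)\,w(d\mu')},\qquad G_j=r(p_\mu)\sum_{t\in\mathcal B_j}\frac{\pi_e(A_t\mid X_t)}{p_\mu(A_t\mid Z_t)}\Big(Y_t-\frac12\Big),$$

$$\psi=\frac12+\frac1\ell\sum_{j=L}^{L+\ell-1}W_jG_j .$$

**Proposition 3.2 (Estimation).** *Suppose that $w$ is supported on profiles with positive entries and that $p_\mu(a\mid z)\ge\delta$ for all $\mu,a,z$. Then every model $\pi_e$ satisfies $\mathbb E\psi=V(\pi_e)$ and*

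$$\operatorname{Var}\psi\le\frac14\Big(1+\frac{\sqrt2}{\delta\sqrt\ell}\Big)^2\max_{L\le j<L+\ell}\mathbb EW_j^2 .$$

The estimator is the average of $\psi$ over $n$ independent users. For an update chosen independently of the trial data, the usual normal confidence interval is valid as $n\to\infty$ with $L$ fixed. Unbiasedness alone is easy to obtain. The purpose of the design is to keep $\mathbb EW_j^2$ of order $L^{d/2}$.

**Does monotonicity help?** It does not help in large trials.

**Corollary 3.1.** *In Example 1, restrict $f$ so that correcting an error in the record never lowers the outcome. Under the conditions of Theorem 3.1, equation (1) still holds whenever $N/L^{5/2}\to\infty$.*

**Can one trial reach a perfect model?** It can, at polynomial cost, if the current model's confidence has a polynomial tail.

**Theorem 3.2 (All Accuracies).** *In Example 1, let $\Theta=[1/2,1]$. Suppose that there are $\beta,b_1,b_2>0$ with*

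$$b_1x^\beta\le P(\eta>1-x)\le b_2x^\beta\qquad\text{for }0<x\le1.$$

*Then for all $L\ge2$, $1\le\ell\le L$, and $0<\varepsilon\le1/150$,*

$$N(\varepsilon)\asymp\frac{L}{\varepsilon^2}\times\begin{cases}\sqrt L,&\beta<1/2,\\ \sqrt L\log L,&\beta=1/2,\\ L^\beta,&\beta>1/2,\end{cases}$$

*with constants depending only on $\beta,b_1,b_2$, and $|\mathcal A|$.*

For $\beta<1/2$, including perfect models does not change the order of the cost. For $\beta>1/2$, the few arms closest to perfection dominate it.

**When is trialing once infeasible?** The closure of the reachable set marks the boundary between subexponential and exponential cost.

**Theorem 3.3 (Beyond the Reachable Set).** *Let $\Theta=\{\theta\}$, fix $\varepsilon\in(0,1/2)$, and let $\ell=o(L)$. Then*

$$\lim_{L\to\infty}\frac{\log N(\varepsilon)}{L}=D(\theta):=\inf_{\mu\in\mathcal C}\mathrm{KL}(\theta\,\|\,\mu).$$

*If a trial may only use rules that always or never abstain, the lower bound holds with $\mathcal C$ replaced by the profiles of the rules that never abstain.*

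In Example 1, the second statement makes every accuracy above $\mathbb E\eta$ exponentially expensive without selective abstention. The first statement also shows that some restriction on what users remember is necessary.

**Corollary 3.2.** *Suppose that $Z$ and $O$ take finitely many values and the score is the whole triple $(Z,A,O)$. For an update that never abstains, $D(\theta)$ equals the conditional mutual information $I(A;O\mid Z)$ under that update.*

For such users, the cost is exponential in the new information that the update provides.

## 4 Recommendations for Pre-trial Design

**Recommendation: Randomize the confidence threshold across users.** One calibrated model supplies all the arms needed for Theorem 3.1. For accuracy, choose thresholds so that $\arcsin\sqrt m$ is uniform over slightly more than the range that updates may reach. Record all covariates that an update might use. The cost can be computed beforehand from the accuracy–coverage curve.

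**Recommendation: Use case routing if abstention is noticeable.** Visible abstention can itself affect how advice is received (Wolczynski et al., 2026). Where cases can be reassigned, let $a_0$ mean that a clinician outside the study handles the patient. The study user then never sees the case, and "no alert" can be treated as a scored output. Our designs and error guarantees apply unchanged.

## 5 Worked Example

Consider Example 1 with two labels and $\eta$ uniform on $[1/2,1]$, so the current model is 75% accurate. For $m\ge3/4$, predicting only when $\eta>2m-1$ gives accuracy $m$ and coverage $c(m)=4(1-m)$. For updates with accuracy between 75% and 95%,

$$\int_{0.75}^{0.95}\frac{dm}{4(1-m)\sqrt{m(1-m)}}=\frac{\sqrt{19}-\sqrt3}{2}\approx1.31 .$$

At $L=100$, the leading term of (1) prices this whole family at about 3.7 dedicated trials. Without selective abstention, a single 95% accurate update has exponent $\mathrm{KL}(0.95\,\|\,0.75)\approx0.144$, and $e^{14.4}$ exceeds one million. These figures evaluate asymptotic formulas and are not finite-sample guarantees. Here $\beta=1$, so Theorem 3.2 covers all accuracies up to 100% with order $L^2/\varepsilon^2$ patients.

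## 6 Conclusion and Limitations

One trial can validate models that are better than any available when it is run. Its reach is set by the current model's most confident predictions, and its cost by the integral in (1).

The result has several limitations. First, the scorecard must capture everything that users carry from one patient to the next. Proposition 3.1 can refute this but cannot establish it. Second, unlike Chen and Oberst, we design a new trial, and it requires recorded labels and some randomized outputs. Such outputs may be unacceptable in some applications. Third, we assume a stable population and known profiles. Finally, the cost grows exponentially in $d$, so scorecards with many subgroups will need further structure.

# Supplementary Material

## A Proofs

### A.1 Preliminaries

The *yield* of a rule is the vector $y(p)=r(p)\theta(p)$, with entries $P(A\ne a_0,\,S=s)$. It is linear in $p$, so the set $\mathcal K$ of yields is convex. It contains $0$, the yield of always abstaining. The set $\mathcal C$ is the intersection of the simplex with the cone generated by $\mathcal K$, so it is convex too.

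Every profile of a rule is an average of the vectors $\nu(Z,a)$. A rule can also concentrate on any one output and any event of positive probability determined by $Z$. Hence, for every $\lambda\in\mathbb R^k$,

$$\sup_{\mu\in\mathcal C}\langle\lambda,\mu\rangle=\max_{a\ne a_0}\operatorname{ess\,sup}\langle\lambda,\nu(Z,a)\rangle .$$

This gives the description of the closure of $\mathcal C$ in Section 3.

The uniform rule $\bar p$ has a profile with positive entries. It follows that all points in the relative interior of $\mathcal C$ have positive entries, and that the infima in Theorem 3.3 are finite.

Let $\kappa(y)=\inf\{t>0:y/t\in\mathcal K\}$ be the gauge of $\mathcal K$. It is convex and positively homogeneous, and $\kappa=1/c$ on $\mathcal C$. On the relative interior of the cone, it is continuous and has subgradients. By homogeneity, a subgradient $\lambda$ at $\theta$ satisfies

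$$\langle\lambda,\theta\rangle=\kappa(\theta),\qquad\langle\lambda,y\rangle\le1\quad\text{for all }y\in\mathcal K.\tag{2}$$

Write $\Gamma=\int_\Theta\kappa\,dJ$. Call a user *complete* if their record reaches length $L$. A trial of size $N$ has at most $N/L$ complete users in expectation.

### A.2 Proofs of Propositions 3.1 and 3.2

Under a fixed rule with profile $\mu$, the first $j$ scores have law $\mu^{\otimes j}$ and are independent of $U$ and of later patients. The next patient's outcome under output $a$ therefore has a law that depends on the rule only through $\mu$. This proves Proposition 3.1.

For Proposition 3.2, let $\mathcal F_j$ be generated by $\mu$, $U$, and everything that precedes $\mathcal B_j$. Given $\mathcal F_j$, the block $\mathcal B_j$ consists of i.i.d. patients, stopped at the first non-neutral output. Its length $T$ is geometric with mean $1/r$, where $r=r(p_\mu)$. Wald's identity gives

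$$\bar G_j:=\mathbb E[G_j\mid\mathcal F_j]=\mathbb E\Big[\sum_a\pi_e(a\mid X)f(a,X,O,H_j,U,\epsilon_Y)\ \Big|\ H_j,U\Big]-\frac12,$$

where $(X,O,\epsilon_Y)$ is a fresh patient. The record $H_j$ is independent of $U$, and its probability mass function is the denominator of $W_j$. Thus $\mathbb E[W_j\bar G_j]=v_j(\pi_e)-1/2$, which proves unbiasedness.

Next, $|\bar G_j|\le1/2$ and $|G_j|\le rT/(2\delta)$. Since $\mathbb E[(rT)^2\mid\mathcal F_j]=2-r$, we have $\mathbb E[G_j^2\mid\mathcal F_j]\le1/(2\delta^2)$. Decompose

$$\psi-\frac12=\frac1\ell\sum_jW_j\bar G_j+\frac1\ell\sum_jW_j(G_j-\bar G_j).$$

The terms of the second sum are martingale differences. Therefore

$$\Big\|\psi-\frac12\Big\|_2\le\Big(\frac12+\frac1{\delta\sqrt{2\ell}}\Big)\max_j\|W_j\|_2,$$

which implies the variance bound. ∎

### A.3 Proof of Theorem 3.1: Upper Bound

Fix $\gamma\in(0,1)$. Choose a compact neighborhood $\Theta'$ of $\Theta$ in $\mathcal E$, within the relative interior of $\mathcal C$, such that $\int_{\Theta'}\kappa\,dJ\le\Gamma+\gamma$. Let $w$ be $J$ restricted to $\Theta'$ and normalized.

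**Lemma A.1 (Exploring Rules).** *There are $\delta>0$ and rules $p_\mu$, measurable in $\mu\in\Theta'$, with profile $\mu$, coverage $(1-\gamma)c(\mu)$, and $p_\mu(a\mid z)\ge\delta$.*

*Proof.* The desired yields $y_\mu=(1-\gamma)c(\mu)\mu$ have gauge $1-\gamma$. They form a compact subset of the relative interior of $\mathcal K$. For small $\delta'>0$, so do the points

$$y'_\mu=\frac{y_\mu-\delta'y(\bar p)}{1-\delta'}.$$

These points therefore lie in a polytope whose vertices are yields of finitely many rules. Triangulating the polytope gives measurable mixtures $p'_\mu$ of these rules with yields $y'_\mu$. Take $p_\mu=(1-\delta')p'_\mu+\delta'\bar p$ and $\delta=\delta'/|\mathcal A|$. ∎

**Lemma A.2 (Weights).** *As $j\to\infty$, uniformly over $\theta\in\Theta$,*

$$\mathbb EW_j^2\le(1+o(1))\,J(\Theta')\,(j/4\pi)^{d/2}.$$

*Proof.* A change of measure gives $\mathbb EW_j^2=\mathbb E_\theta W_j$, where under $\mathbb E_\theta$ the scores are i.i.d. with law $\theta$.

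Let $e_1,\dots,e_d$ be a basis of the direction space of $\mathcal E$ that is orthonormal for $|\cdot|_\theta$. Put $\xi(s)=(e_{i,s}/\theta_s)_{i\le d}$. Under $S\sim\theta$, the vector $\xi(S)$ has mean zero and identity covariance, and it is bounded uniformly over $\Theta$. For $\mu=\theta+j^{-1/2}\sum_ix_ie_i$,

$$\frac{\mu(H_j)}{\theta(H_j)}=\prod_{t\le j}\Big(1+\frac{\langle x,\xi(S_t)\rangle}{\sqrt j}\Big).$$

Fix $M\ge1$. For $|x|\le M$ and large $j$, we have $\mu\in\Theta'$ and $J(d\mu)=(1+o(1))j^{-d/2}dx$. Define

$$\zeta=j^{-1/2}\sum_t\xi(S_t),\qquad\Sigma=j^{-1}\sum_t\xi(S_t)\xi(S_t)^\top.$$

Expanding the logarithm of the product to second order gives, uniformly over all records,

$$\frac{J(\Theta')j^{d/2}}{W_j}\ge(1-o(1))\int_{|x|\le M}\exp\Big(\langle x,\zeta\rangle-\frac12x^\top\Sigma x\Big)dx .$$

The integral is bounded below by a positive constant, because $\Sigma$ is bounded and pairing $x$ with $-x$ replaces $e^{\langle x,\zeta\rangle}$ by $\cosh\langle x,\zeta\rangle\ge1$.

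Along any sequence of profiles in $\Theta$, the pair $(\zeta,\Sigma)$ converges in law to $(\zeta_\infty,I_d)$, with $\zeta_\infty$ standard normal. Take reciprocals, apply bounded convergence, and then let $M\to\infty$:

$$\limsup_j\ \sup_{\theta\in\Theta}\frac{\mathbb E_\theta W_j}{J(\Theta')j^{d/2}}\le(2\pi)^{-d/2}\,\mathbb Ee^{-|\zeta_\infty|^2/2}=(4\pi)^{-d/2}.\qquad∎$$

By Lemma A.1, the expected number of patients per user is at most

$$\frac{(L+\ell)(\Gamma+\gamma)}{(1-\gamma)J(\Theta')}.$$

Let $n$ be the integer part of $N$ divided by this number. Since $\ell\to\infty$ and $\ell=o(L)$, Proposition 3.2 and Lemma A.2 bound the mean squared error with $n$ users by

$$(1+o(1))\frac{J(\Theta')}{4n}\Big(\frac L{4\pi}\Big)^{d/2}=(1+o(1))\frac L{4N}\Big(\frac L{4\pi}\Big)^{d/2}\frac{\Gamma+\gamma}{1-\gamma}.$$

Letting $\gamma\to0$ proves the upper bound. ∎

### A.4 Proof of Theorem 3.1: Lower Bound

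The first lemma says that a trial needs many users with each kind of record. The second says how many patients those users cost.

Partition the records of length $L$ into bins, and let $P_\theta(b)$ be the probability of bin $b$ under $\theta^{\otimes L}$. For a vector $g=(g_b)$, define

$$f_g=\mathbf 1\{|H|\ge L,\ U\le g_{b(H)}\},$$

where $b(H)$ is the bin of the first $L$ scores. Fix $\gamma\in(0,1/2)$. Give the $g_b$ independent priors on intervals of width $\omega$ inside $[1/2-\gamma,\,1/2+\gamma]$. Each prior has density $(2/\omega)\cos^2(\pi x/\omega)$ at distance $x$ from the center of its interval. Let $n_b$ be the expected number of complete users in bin $b$ under this prior.

**Lemma A.3 (Users Needed).** *If a trial and estimator have worst-case mean squared error $R$, then for every $\theta\in\Theta$,*

$$R\ge\Big(\frac12-\gamma\Big)^2\sum_b\frac{P_\theta(b)^2}{\tilde n_b},\qquad\tilde n_b=n_b+\frac{\pi^2}{\omega^2}.$$

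*Proof.* Under $f_g$, a model with profile $\theta$ has value $\sum_bP_\theta(b)g_b$. Reveal the bit $\mathbf 1\{U\le g_b\}$ when a user becomes complete. All outcomes are determined by these bits and the records, so this can only help the estimator.

A user's $U$ affects nothing before completion, so each bit is a fresh Bernoulli$(g_b)$ draw. Suppose that bin $b$ receives $t_b$ bits, of which $u_b$ equal one. However the trial adapts or stops, the likelihood is proportional to

$$\prod_bg_b^{u_b}(1-g_b)^{t_b-u_b}.$$

The $g_b$ are thus independent under the posterior, and the Bayes risk is $\sum_bP_\theta(b)^2\,\mathbb E\operatorname{Var}(g_b\mid\text{data})$.

The posterior density $\rho$ of $g_b$ vanishes with its derivative at both endpoints. Integration by parts and Cauchy–Schwarz give

$$\frac1{\operatorname{Var}(g_b\mid\text{data})}\le\int\frac{(\rho')^2}{\rho}=-\int\rho\,(\log\rho)''.$$

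The likelihood contributes at most $t_b/(1/2-\gamma)^2$ to $-(\log\rho)''$. The contribution of the prior, averaged over the data, is its prior mean $4\pi^2/\omega^2$. By Jensen's inequality,

$$\mathbb E\operatorname{Var}(g_b\mid\text{data})\ge\Big(\frac{n_b}{(1/2-\gamma)^2}+\frac{4\pi^2}{\omega^2}\Big)^{-1}\ge\frac{(1/2-\gamma)^2}{\tilde n_b}.\qquad∎$$

**Lemma A.4 (Patients Needed).** *Let $\Lambda\subset\mathbb R^k$ be finite, with $\langle\lambda,y\rangle\le1$ for all $\lambda\in\Lambda$ and $y\in\mathcal K$. Put $\varphi(y)=\max(0,\max_{\lambda\in\Lambda}\langle\lambda,y\rangle)$. Let $\hat\theta_i$ be the empirical distribution of the first $L$ scores of user $i$. For every $f$ and every trial of size at most $N$,*

$$\mathbb E\sum_{i\text{ complete}}\varphi(\hat\theta_i)\le\frac NL\Big(1+\frac1{\sqrt L}\sum_{\lambda\in\Lambda}\|\lambda\|_\infty\Big).$$

*Proof.* At step $t$, let $x_t=\lambda_{S_t}$ if the output is non-neutral, and let $x_t=0$ otherwise. Given the past and the chosen user, the trial applies some rule $p$ to a fresh patient. The conditional mean of $x_t$ is therefore $\langle\lambda,y(p)\rangle\le1$.

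Let $M_i^\lambda$ be the sum of the conditionally centered $x_t$ over the steps at which user $i$ is chosen and is not yet complete. Let $T_i$ be the number of these steps. Every complete user satisfies

$$L\varphi(\hat\theta_i)\le T_i+\sum_\lambda|M_i^\lambda|.$$

We have $\mathbb E\sum_iT_i\le N$. Orthogonality of martingale increments gives $\sum_i\mathbb E(M_i^\lambda)^2\le\|\lambda\|_\infty^2N$. By Cauchy–Schwarz,

$$\mathbb E\sum_{i\text{ complete}}|M_i^\lambda|\le\sqrt{N/L}\cdot\|\lambda\|_\infty\sqrt N .$$

Summing over $\lambda$ and dividing by $L$ proves the lemma. ∎

**Choice of $\varphi$.** By (2), continuity, and compactness, there is a finite $\Lambda$ as in Lemma A.4 with $\varphi\ge(1-\gamma)\kappa$ on $\Theta$. Hence $\Gamma_\varphi:=\int_\Theta\varphi\,dJ\ge(1-\gamma)\Gamma$.

**Choice of bins.** Let $\tau_L\to0$ slowly enough that $L^{1+d/2}\tau_L^{-d}=o(N)$. For a record with empirical distribution $\hat\theta$, find the point $\mu\in\mathcal E$ that minimizes

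$$\sum_s\frac{(\hat\theta_s-\mu_s)^2}{\hat\theta_s+1/L}.$$

Round this point to a cubic lattice in $\mathcal E$ of mesh $\tau_L/\sqrt L$, and call the result $\tilde\theta$. Records with Euclidean distance $|\hat\theta-\tilde\theta|\le L^{-1/4}$ are binned by their lattice point, which we denote $\mu_b$. All other records form one leftover bin. The number of bins is $O(L^{d/2}\tau_L^{-d})=o(N/L)$. Take $\omega=2\gamma$.

Under $\theta\in\Theta$, the vector $\sqrt L(\hat\theta-\theta)$ converges in law to a Gaussian on $\{x:\sum_sx_s=0\}$ that is standard for $|\cdot|_\theta$. The minimization above converges to orthogonal projection in this norm, and the rounding error is $o(L^{-1/2})$. Consequently $L|\tilde\theta-\theta|_\theta^2$ converges in law to $\chi^2_d$, and the probability of the leftover bin tends to zero.

**Combining the lemmas.** Set $a_\theta(b)=\exp(-L|\mu_b-\theta|_\theta^2/2)$, with $a_\theta=0$ on the leftover bin. By Cauchy–Schwarz,

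$$\Big(\int_\Theta\varphi\sum_bP_\theta(b)a_\theta(b)\,dJ\Big)^2\le\Big(\int_\Theta\varphi\sum_b\frac{P_\theta(b)^2}{\tilde n_b}\,dJ\Big)\Big(\sum_b\tilde n_b\int_\Theta\varphi\,a_\theta(b)^2\,dJ\Big).\tag{3}$$

Since $\mathbb Ee^{-\chi_d^2/2}=2^{-d/2}$, dominated convergence shows that the left side tends to $2^{-d}\Gamma_\varphi^2$. By Lemma A.3, the first factor on the right is at most $R\,\Gamma_\varphi/(1/2-\gamma)^2$.

For the second factor, we claim that uniformly over lattice bins,

$$\int_\Theta\varphi(\theta)e^{-L|\mu_b-\theta|_\theta^2}\,J(d\theta)\le(\varphi(\mu_b)+o(1))(\pi/L)^{d/2}.$$

Points with $|\theta-\mu_b|>L^{-1/4}$ contribute $O(e^{-\sqrt L})$, because the Fisher norm dominates the Euclidean norm. On the remaining points, $\varphi(\theta)\le\varphi(\mu_b)+o(1)$. There the metric and the density of $J$ are also within a factor $1+o(1)$ of their values at $\mu_b$. The resulting Gaussian integral proves the claim.

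The function $\varphi$ is Lipschitz, so $\varphi(\mu_b)\le\varphi(\hat\theta)+o(1)$ for every record in a lattice bin $b$. Lemma A.4 and $\sum_bn_b\le N/L$ now give

$$\sum_b\tilde n_b\,(\varphi(\mu_b)+o(1))\le(1+o(1))N/L,$$

where the sum is over lattice bins. The terms $\pi^2/\omega^2$ contribute only $o(N/L)$, by the count of bins. Substituting in (3),

$$R\ge(1-o(1))\Big(\frac12-\gamma\Big)^2\frac LN\Big(\frac L{4\pi}\Big)^{d/2}\Gamma_\varphi .$$

The error terms do not depend on the trial. Letting $\gamma\to0$ completes the proof of Theorem 3.1. ∎

**Proof of Corollary 3.1.** The upper bound is unchanged. In Example 1, the bins above are intervals of empirical accuracy, and the leftover bin is empty for large $L$. If there are $B$ bins, take $\omega=2\gamma/B$ and give them consecutive prior intervals in order of accuracy. Every $f_g$ in the support of the prior is then monotone. The terms $\pi^2/\omega^2$ now sum to $O(B^3)=O(L^{3/2}\tau_L^{-3})$. This is $o(N/L)$ if $\tau_L\to0$ slowly enough, so the rest of the proof applies. ∎

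### A.5 Proof of Theorem 3.2

We use a simpler design in which each user receives one exploratory output.

**Lemma A.5 (Single Probe).** *Let $p$ be a rule with profile $\mu$, and let $\pi_e$ have profile $\theta\ll\mu$. Draw $j$ uniformly from $\{L,\dots,L+\ell-1\}$. Run a user on $p$ for $j$ outputs, then show a uniformly random output $A$ for one more patient. This uses at most $2L/r(p)$ patients in expectation. With $W=\theta(H_j)/\mu(H_j)$, the statistic*

$$\tfrac12+W\,|\mathcal A|\,\pi_e(A\mid X)\big(Y-\tfrac12\big)$$

*has mean $V(\pi_e)$ and variance at most $|\mathcal A|\,(1+\chi^2(\theta\|\mu))^{2L}/4$.*

*Proof.* The expected number of patients is at most $(2L-1)/r(p)+1$. The mean follows by changing measure in $H_j$ and in $A$. For the variance, use $|Y-1/2|\le1/2$, the independence of $W$ and $(X,A)$, and

$$\mathbb E\big(|\mathcal A|\,\pi_e(A\mid X)\big)^2\le|\mathcal A|,\qquad\mathbb E[W^2\mid j]=(1+\chi^2(\theta\|\mu))^j.\qquad∎$$

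The three cases of the theorem follow from the single estimate

$$N(\varepsilon)\asymp\varepsilon^{-2}L^{1+\beta}\sum_{1\le i\le\sqrt L}i^{-2\beta}.\tag{4}$$

**Upper Bound.** Let $I=\lceil\sqrt L\rceil$ and $x_i=i^2/(2I^2)$ for $1\le i\le I$. Arm $i$ abstains unless $\eta>1-x_i$, so its coverage is at least $b_1x_i^\beta$. On that event, the most likely label has error probability below $x_i$. Any other label has error probability above $1-x_i\ge x_i$. Mix the two to make the error rate exactly $x_i$.

For an update with error rate $x\in[0,1/2]$, use the first arm with $x_i\ge x$. Then $x_i-x\le i/I^2$, so

$$\chi^2=\frac{(x_i-x)^2}{x_i(1-x_i)}\le\frac4{I^2}\le\frac4L .$$

By Lemma A.5, $\lceil e^8|\mathcal A|/(4\varepsilon^2)\rceil$ users per arm suffice. A user in arm $i$ needs at most $2L/(b_1x_i^\beta)$ patients in expectation. Summing over arms gives the upper bound in (4).

**Lower Bound.** Assign the potential $\alpha_j\phi_u$ to a record of length $j$ with $u$ errors, where $\alpha_0=\phi_0=1$ and

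$$\alpha_{j+1}=\alpha_j\,\frac{j+\beta+2}{j+1},\qquad\phi_{u+1}=\phi_u\,\frac{u+1}{u+1+\beta}.$$

Then $\alpha_j\asymp(j+1)^{\beta+1}$ and $\phi_u\asymp(u+1)^{-\beta}$. Freeze a user's potential at completion.

Abstention does not change the potential. An output whose error probability given $Z$ is $x$ changes it in expectation by

$$\alpha_{j+1}\phi_u\Big(\frac{\beta+1}{j+\beta+2}-\frac{\beta x}{u+1+\beta}\Big).$$

Since $x\ge1-\eta$, this change can be positive only if

$$1-\eta<x^*:=\frac{(\beta+1)(u+1+\beta)}{\beta(j+\beta+2)}.$$

That event has probability at most $b_2(x^*)^\beta$. This bound also holds when $x^*>1$, since $b_2\ge1$. Whatever the trial does, the expected gain per patient is therefore at most

$$\alpha_{j+1}\phi_u\,\frac{\beta+1}{j+\beta+2}\,b_2(x^*)^\beta=O(1).$$

Each enrolled user starts with potential 1 and uses at least one patient. The expected total potential at the end of a trial of size $N$ is thus $O(N)$. Bin the records of length $L$ by $b=\lfloor\sqrt u\rfloor$. Since $u+1\le(b+1)^2$,

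$$L^{\beta+1}\sum_bn_b\,(b+1)^{-2\beta}=O(N).\tag{5}$$

For each integer $0\le i\le\sqrt{L/2}$, consider an update with error rate $i^2/L$. Its number of errors has mean $i^2$ and variance at most $i^2$. By Chebyshev's inequality, bins $i-2$, $i-1$, and $i$ together have probability at least $3/4$. One of them, say $b$, has probability at least $1/4$.

If the worst-case mean squared error is at most $\varepsilon^2$, Lemma A.3 with $\gamma=1/4$ and $\omega=1/2$ gives

$$n_b\ge\frac1{256\varepsilon^2}-4\pi^2\ge\frac1{512\varepsilon^2}.$$

Each bin is selected for at most three values of $i$, and $b\le i$. Substituting in (5) gives the lower bound in (4). ∎

### A.6 Proofs of Theorem 3.3 and Corollary 3.2

Write $D=D(\theta)$ and fix $\gamma>0$.

**Upper Bound.** Choose $\mu\in\mathcal C$ with $\mathrm{KL}(\theta\|\mu)\le D+\gamma$. Use the design of Lemma A.5, replacing $W$ by $W\mathbf 1\{W\le M\}$, where $M=e^{(L+\ell)(D+2\gamma)}$. The bias is at most $P_\theta(W>M)/2$, which tends to zero by the law of large numbers. The variance per user is at most $|\mathcal A|M/4$. Hence $O(LM)$ patients suffice, and $\limsup L^{-1}\log N(\varepsilon)\le D+2\gamma$.

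**Lower Bound.** Let $q$ minimize $\mathrm{KL}(\theta\|\cdot)$ over the closure of $\mathcal C$. Differentiating along the segment from $q$ to any $\mu\in\mathcal C$ gives

$$\sum_s\mu_s\,\theta_s/q_s\le1,$$

where $\theta_s/q_s$ is read as zero if $\theta_s=0$. In any trial, each user's ratio $\theta(H)/q(H)$ is therefore a nonnegative supermartingale that starts at 1.

Let $\mathcal H$ be the set of records of length $L$ on which this ratio is at least $e^{L(D-\gamma)}$. By the law of large numbers, $P_\theta(\mathcal H)\to1$. A trial of size $N$ enrolls at most $N$ users in expectation. By Ville's maximal inequality and a union bound, the probability that some user's first $L$ scores lie in $\mathcal H$ is at most $Ne^{-L(D-\gamma)}$.

Compare the response functions

$$f_0=0,\qquad f_1=\mathbf 1\{|H|\ge L\text{ and the first }L\text{ scores lie in }\mathcal H\}.$$

They give the update values $0$ and $P_\theta(\mathcal H)$. Run the trial under both with the same patients and randomization. The data coincide unless some user reaches $\mathcal H$. Every estimator therefore has, under $f_0$ or $f_1$, mean squared error at least

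$$\tfrac14P_\theta(\mathcal H)^2\big(1-Ne^{-L(D-\gamma)}\big).$$

If $N\le e^{L(D-2\gamma)}$, this tends to $1/4>\varepsilon^2$. Letting $\gamma\to0$ proves the first statement of the theorem.

For the second statement, the profiles of rules that never abstain form a convex set, and the rule that always abstains leaves the ratio unchanged. The same argument applies with that set in place of $\mathcal C$. ∎

**Proof of Corollary 3.2.** Under a rule, $A$ and $O$ are independent given $Z$. The reachable profiles are exactly those of the form $\mu(z,a)P(o\mid z)$, with $z$ in the support of $Z$. Indeed, any marginal $\mu(z,a)$ is obtained from $p(a\mid z)=t\mu(z,a)/P(z)$ for small $t>0$. By the chain rule,

$$\mathrm{KL}(\theta\|\mu)=\mathrm{KL}(\theta_{Z,A}\|\mu_{Z,A})+I(A;O\mid Z).$$

The first term vanishes when $\mu_{Z,A}=\theta_{Z,A}$. ∎
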